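\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\lm}{l_{\max}}
\newcommand{\AH}{A_{\mathcal H}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{Sparse Hierarchical Solvers for Elliptic Grid Problems:\\ Convergence with $d+1$ Preserved Vectors and Provable Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hierarchical solver GC of Yang, Pouransari and Darve is exact on prescribed vectors. At a fixed accuracy, their condition number bound is uniform in the problem size $n$ only if $\Theta(n)$ vectors are preserved, and their cost estimate assumes that the ranks grow slowly. We address both points for uniformly elliptic problems with rough coefficients on $d$-dimensional grids. If clusters of side $D$ are compressed to absolute accuracy $\epsilon D^{-2}$, with $\epsilon$ a small constant, then $d+1$ preserved vectors give condition number $1+\cO(\epsilon)$ for any number of levels. For worst-case compression errors, no $d$ vectors do. With a multicolor ordering, a large constant merging factor and accuracy $\epsilon D^{-3}$, we also bound the ranks that GC produces. It then has linear cost in 2D, and linear memory and almost linear setup cost in 3D. Finally, on full cubic grids, a modified compression step attains spectral error $\epsilon$ in any fixed dimension with rank $\cO(\log^d(1/\epsilon))$ on every level and setup cost $\cO(n\log^{2d}(1/\epsilon))$.
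\end{abstract}

\section{Introduction}

A local discretization of an elliptic equation leads to a sparse symmetric positive definite (SPD) system
\[
Ax=f,\qquad A\in\mathbb R^{n\times n},
\]
whose condition number grows under refinement. Nested dissection factors $A$ exactly, in $\cO(n^{3/2})$ operations in 2D and $\cO(n^2)$ in 3D. Multigrid solves uniformly elliptic problems iteratively at linear cost. Hierarchical solvers aim at linear cost through an approximate factorization $\AH\approx A$ in which the fill-in is compressed to low rank. They include LoRaSp \cite{PCD} and the methods of \cite{SO,MHDY,HY,spaND}.

Yang, Pouransari and Darve \cite{YPD} modified LoRaSp so that $\AH$ agrees with $A$ on prescribed vectors, and called the result GC. Their main theorem concerns an $A$-orthogonal splitting $\mathbb R^n=V_1\oplus\dots\oplus V_N$ with $\|(A-\AH)v\|\le\epsilon_i\|A\|\|v\|$ on $V_i$. If $\mu_i$ is the least Rayleigh quotient of $A$ on $V_i\oplus\dots\oplus V_N$, it gives
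\begin{equation}\label{eq:old}
\kappa(\AH^{-1}A)\le\frac{1+\delta}{1-\delta}
\qquad\text{whenever}\qquad
\delta=\frac{\epsilon_N\|A\|}{\mu_N}+\frac2{\sqrt3}\sum_{i<N}\frac{\epsilon_i\|A\|}{\mu_i}<1 .
\end{equation}
Two obstacles separate this from a guarantee at linear cost. First, let $V_1$ be the preserved space and $V_2$ its complement. For the Poisson equation, a fixed $\epsilon_2$ forces $\dim V_1=\Theta(n)$, as those authors point out, while a fixed $\dim V_1$ forces $\epsilon_2=\cO(n^{-2/d})$. Second, the cost is linear only under an unproved hypothesis on the growth of the ranks.

The closest work on the first obstacle is that of Bebendorf, Bollh\"ofer and Bratsch \cite{BBB}. They obtain spectral equivalence for $\mathcal H$-matrix approximations that preserve blockwise constants and use an adapted truncation threshold. Klockiewicz and Darve \cite{KD} preserve piecewise polynomials. Their factorization cannot break down, and its slowly growing iteration counts are observed in experiments. On the second obstacle, the inverse of $A$ is known to have low-rank blocks \cite{BH}. The blocks met by a solver, however, depend on all of its earlier truncations, and bounded ranks are still a hypothesis in \cite{CCB,LCDL}. Among approximate Cholesky factorizations for rough coefficients in general dimension, the best published bounds we know are those of Sch\"afer, Sullivan and Owhadi \cite{SSO}: memory $\cO(n\log^d(n/\epsilon))$ and time $\cO(n\log^{2d}(n/\epsilon))$. Their setting also includes higher-order operators and general geometries.

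We first prove a local form of \eqref{eq:old} for arbitrary SPD matrices. For uniformly elliptic matrices on a grid, our contributions are then the following. Clusters on level $l$ have side $D_l$ and are compressed to absolute accuracy $\epsilon_lD_l^{-2}$.
\begin{enumerate}
\item With one preserved vector, $\delta=\cO(\sum_l\epsilon_l)$. With $d+1$ vectors, $\delta=\cO(\max_l\epsilon_l)$. These may be the affine functions or, on a full cubic grid, the $d+1$ lowest eigenvectors of the Laplacian (Theorem~\ref{thm:main}).
\item The number $d+1$ is optimal. For any $d$ vectors, some compression errors within the tolerances add up over the levels (Theorem~\ref{thm:lower}).
\item Let GC preserve the constant vector and use $\epsilon_l=\epsilon/D_l$, a multicolor ordering and a large constant merging factor. Its ranks are then $\cO(D_l^{d-2+\eta})$ for fixed $\epsilon$, where $\eta>0$ is as small as we like. The setup cost is $\cO(n)$ in 2D and $\cO(n^{1+\eta})$ in 3D, and the memory is $\cO(n)$ in both (Theorem~\ref{thm:rank}).
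\item On a full cubic grid, a modified compression gives spectral error $\epsilon$ with the same rank on every level. The memory is $\cO(n\log^d(1/\epsilon))$ and the time is $\cO(n\log^{2d}(1/\epsilon))$. For this class of matrices, this removes $n$ from the logarithms in \cite{SSO} (Theorem~\ref{thm:comp}).
\end{enumerate}
These results do not cover the relative tolerance used in the experiments of \cite{YPD}, and the merging factor required in item 3 is far too large for practice. We work in exact arithmetic and charge cubic cost for dense factorizations, including the SVD.

Sections~\ref{sec:sparse} and~\ref{sec:solver} describe the matrices and the solver, and Section~\ref{sec:error} identifies the error. Convergence is analyzed in Section~\ref{sec:conv} and the ranks in Section~\ref{sec:rank}. Section~\ref{sec:improved} presents the modified solver.

\section{Sparse linear systems}\label{sec:sparse}

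Let $d\ge2$ and $b\ge2$ be integers and let $M=b^{\lm}$. The unknowns are indexed by any set $\Omega\subseteq\{1,\dots,M\}^d$. In case of equality we call $\Omega$ the \emph{full grid}. Vectors are extended by zero to $\mathbb Z^d$, and distances between points are taken in the maximum norm. We write $\nabla$ for the forward difference gradient and $\|x\|_B$ for the Euclidean norm on a set $B$. The Dirichlet Laplacian $L$ is defined by $x^TLx=\|\nabla x\|^2_{\mathbb Z^d}$. Our assumption is
\begin{equation}\label{eq:E}
A=A^T,\qquad A_{ij}=0\ \text{ if }|i-j|_\infty>1,\qquad L\preceq A\preceq\Lambda L .
\end{equation}
After scaling, it covers the standard finite difference and multilinear finite element matrices of Dirichlet diffusion problems whose coefficient is bounded above and below. No smoothness is needed. The letter $C$ denotes constants that depend only on $d$ and $\Lambda$, and in particular not on $b$.

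Let $B$ be a cube with $D$ points per side and center $z$. Let $\bar x_B$ be the mean of $x$ on $B$, and put $\beta_B(x)=\min\{\|x-q\|_B: q\text{ affine}\}$. The discrete Poincar\'e inequality, applied once and twice, gives
\begin{equation}\label{eq:P}
\|x-\bar x_B\|_B\le CD\|\nabla x\|_B,\qquad \beta_B(x)\le CD^2\|\nabla^2x\|_B .
\end{equation}
For an affine function $q(i)=q_0+q'\cdot(i-z)$ we have
\begin{equation}\label{eq:aff}
\|q\|_B^2=D^d\Big(q_0^2+\frac{D^2-1}{12}|q'|^2\Big).
\end{equation}

\section{Hierarchical solver}\label{sec:solver}

\subsection{Clusters and well-separated interactions}

We count levels from the leaves. The \emph{clusters} of level $l$ are the cubes of side $D_l=b^l$ in the tiling of $\mathbb Z^d$ that contains $\{1,\dots,D_l\}^d$. Each is formed by merging $b^d$ children, and we call $b$ the merging factor. This amounts to the pairwise merging of \cite{YPD}, with compression only on every $(d\log_2b)$-th level, when $b$ is a power of two.

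The distance between cubes of one tiling is the distance between their centers, in units of their side. Clusters at distance $1$ are neighbors. For a cluster $s$, we write $w$ for the clusters at distance $2$ and $\omega_s$ for the cube of side $5D_l$ centered at $s$.

\subsection{Factorization}

Let $\Phi$ be a matrix whose $p$ columns are to be preserved. We use the same letter for their span. At any moment the remaining unknowns are $y=Qx$, where $Q$ has orthonormal rows, each supported in one cluster. They carry a symmetric matrix $S$. We write $Q_s$ for the rows in $s$ and put $\Phi_s=Q_s\Phi$, and likewise for $w$. Initially $Q=I$ and $S=A$. For $l=1,\dots,\lm-1$, the following step is performed at each cluster $s$ of level $l$ that meets $\Omega$. The last matrix is factored exactly.

\subsubsection*{Compression}
Write $S_{sw}=UR^T+E_{sw}$, where $U$ has orthonormal columns, and discard $E_{sw}$ and its transpose. We call the compression \emph{admissible} with tolerance $\tau_s$ if
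\begin{equation}\label{eq:adm}
E_{sw}\Phi_w=0,\qquad E_{sw}^T\Phi_s=0,\qquad\|E_{sw}\|\le\tau_s .
\end{equation}
GC takes $U=[U_1,U_2]$ and $E_{sw}=(I-UU^T)S_{sw}$. Here $U_1$ spans the range of $[\Phi_s,S_{sw}\Phi_w]$, and $U_2$ holds the left singular vectors of $(I-U_1U_1^T)S_{sw}$ with singular values above $\tau_s$. This choice is admissible.

\subsubsection*{Elimination}
Complete $U$ to an orthogonal matrix $[U,U_\perp]$, eliminate $U_\perp^Ty_s$ by a block Cholesky step, and replace $Q_s$ by $U^TQ_s$. This is equivalent to the extension and elimination in \cite{YPD}, whose auxiliary unknowns are $U^Ty_s$ and its Lagrange multiplier. We write $r_l$ for the largest number of columns of $U$ on level $l$, and put $r_0=1$.

The eliminated unknowns interact only with $s$ and its neighbors. By induction, $S$ couples only clusters at distance at most $2$, and only neighbors just after merging. A step therefore reads and changes only data inside $\omega_s$. For fixed $p$, it costs $\cO((b^dr_{l-1})^3)$ operations and stores $\cO((b^dr_{l-1})^2)$ numbers. The cost of a solve is proportional to the memory.

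In the \emph{multicolor ordering}, clusters are colored by their integer coordinates modulo $5$, and the $J=5^d$ colors are processed in turn. Steps of one color touch disjoint data. Such orderings are standard in parallel implementations \cite{MHDY,LCDL}.

\section{Error estimate}\label{sec:error}

Let $E$ be the symmetric matrix subtracted from $S$ in the step at $s$. Put $\cE_s=Q^TEQ$, with $Q$ taken just before that step. We write $\tilde A$ for $A$ minus the matrices $\cE_s$ of the steps done so far, and we suppose that $\tilde A$ stays SPD. We claim that
\begin{equation}\label{eq:min}
y^TSy=\min\{x^T\tilde Ax: Qx=y\},\qquad\text{that is,}\qquad S=(Q\tilde A^{-1}Q^T)^{-1}.
\end{equation}
This holds initially. Since $x^T\cE_sx$ depends only on $Qx$, it still holds after a compression. The compressed matrix is thus SPD. Its Schur complement is a further minimization, so \eqref{eq:min} also survives the elimination.

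Let $V$ be the map that replaces $y_s$ by $U^Ty_s$. The elimination is an exact factorization $S-E=Y^T\operatorname{diag}(S_{\rm pivot},S')\,Y$, in which the second block row of $Y$ is $V$. Subtracting $E'$ from $S'$ therefore subtracts $V^TE'V$ from the product. Applying this from the last step backwards gives the following lemma.

\begin{lemma}\label{lem:error}
If $\tilde A$ is SPD after every compression, then the factorization does not break down, \eqref{eq:min} holds throughout, and $\AH=A-\sum_s\cE_s$, the sum being over all levels.
\end{lemma}

\section{Convergence analysis}\label{sec:conv}

\subsection{A local bound}

Put $\dist_B(x,\Phi)=\min_{\phi\in\Phi}\|x-\phi\|_{B\cap\Omega}$. By \eqref{eq:adm}, every $\phi\in\Phi$ satisfies
\[
|x^T\cE_sx|=2\,\big|(Q_s(x-\phi))^TE_{sw}Q_w(x-\phi)\big|\le\tau_s\|x-\phi\|^2_{\omega_s\cap\Omega}.
\]
The gain over \eqref{eq:old} is that $\phi$ may be chosen anew for each cluster. Neither this estimate nor Lemma~\ref{lem:error} uses the grid. Both hold for any nested partitions, with $\omega_s$ any index set that contains $s$ and the clusters compressed against it. Summing over $s$ proves the next theorem.

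\begin{theorem}\label{thm:local}
Let $A$ be any SPD matrix, let all compressions be admissible, and suppose that
\[
\delta:=\max_{x\ne0}\frac{\sum_s\tau_s\dist_{\omega_s}(x,\Phi)^2}{x^TAx}<1 .
\]
Then any partial sum of the $\cE_s$ lies between $-\delta A$ and $\delta A$. The factorization does not break down, and $\kappa(\AH^{-1}A)\le(1+\delta)/(1-\delta)$.
\end{theorem}

\begin{example}
The tolerances guarantee $\|A-\AH\|\le\bar\tau:=\max_i\sum_{s:\,i\in\omega_s}\tau_s$. Let $\Phi$ contain all eigenvectors with eigenvalue below $\mu$. Using the orthogonal projection of $x$ onto $\Phi$ as $\phi$ in every cluster gives $\delta\le\bar\tau/\mu$. This is \eqref{eq:old} with $N=2$, $\epsilon_1=0$ and $\epsilon_2\|A\|=\bar\tau$.
\end{example}

\subsection{Convergence with $d+1$ vectors}

We now assume \eqref{eq:E} and write $\tau_s=\epsilon_lD_l^{-2}$ on level $l$. The numerator of $\delta$ is $\sum_l\epsilon_l\Sigma_l(x)$, where
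\[
\Sigma_l(x)=D_l^{-2}\sum_{s\text{ on level }l}\dist_{\omega_s}(x,\Phi)^2 .
\]
We will establish one of the two estimates
\begin{equation}\label{eq:two}
\text{(a)}\quad\max_l\Sigma_l(x)\le C\|\nabla x\|^2,
\qquad\qquad
\text{(b)}\quad\sum_l\Sigma_l(x)\le C\|\nabla x\|^2 .
\end{equation}

\subsubsection*{Constant and affine vectors}
Each point lies in at most $5^d$ cubes $\omega_s$ per level. If $\Phi$ contains the constant vector, (a) thus follows from \eqref{eq:P}. This case is the analogue for GC of the result of \cite{BBB}.

For (b) we use a discrete form of Dorronsoro's inequality \cite{Dor}. We include a weight for use in Section~\ref{sec:improved}. For $\theta\in\mathbb R^d$, let $W$ be the function $e^{\theta\cdot i}$, also regarded as a diagonal matrix, and let $\|x\|_\theta^2=\|\nabla x\|^2+|\theta|^2\|x\|^2$.

\begin{lemma}\label{lem:square}
Let $|\theta|\le1$. Consider a family of cubes $B$ with sides $D_B$, repetitions allowed. Suppose that for every $k\ge0$, each point lies in at most $N$ of the cubes with $2^k\le D_B<2^{k+1}$. Then
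\[
\sum_B\Big(\frac{\beta_B(Wx)}{D_B\max_BW}\Big)^2\le CN\|x\|_\theta^2 .
\]
\end{lemma}

\begin{proof}
For $\xi\in[-\pi,\pi]^d$ put $m(\xi)=|\xi|+|\theta|$. Split $x=u_k+v_k$, where the Fourier transform of $u_k$ is that of $x$ restricted to $\{m\le2^{-k}\}$. We have $\nabla(Wu)=W\nabla_\theta u$, where the components of $\nabla_\theta$ have symbols $e^{\theta_a+\mathrm i\xi_a}-1$, of modulus at most $Cm$. For $2^k\le D_B<2^{k+1}$, \eqref{eq:P} gives
\[
\beta_B(Wx)\le\max_BW\,\big(\|v_k\|_B+C4^k\|\nabla_\theta^2u_k\|_B\big).
\]
By Plancherel's theorem, the sum is at most
\[
CN\int|\hat x|^2\Big(\sum_{k:\,2^{-k}<m}4^{-k}+\sum_{k:\,2^{-k}\ge m}4^km^4\Big)d\xi
\le CN\int m^2|\hat x|^2d\xi\le CN\|x\|_\theta^2 .\qedhere
\]
\end{proof}

Taking $\theta=0$ and $N=5^d$ proves (b) when $\Phi$ contains the affine functions.

\subsubsection*{Low-frequency eigenvectors}
Let $\Omega$ be the full grid and put $k=\pi/(M+1)$. The $d+1$ lowest eigenvectors of $L$ are $\phi_0=\prod_a\sin(ki_a)$ and $\phi_0\cos(ki_a)$ for $1\le a\le d$. Suppose that $\Phi$ contains them. Let $\Delta(i)=\min_a\min(i_a,M+1-i_a)$. The discrete Hardy inequality along grid lines gives $\|x/\Delta\|_\Omega\le C\|\nabla x\|$.

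Fix $\omega=\omega_s$ with center $z$, and write $D=D_l$. If $\Delta(z)\le20D$, then $\Delta\le23D$ on $\omega\cap\Omega$, and we use $\dist_\omega(x,\Phi)\le\|x\|_\omega$. Otherwise $\omega\subset\Omega$, and $\Delta$ is comparable to $\Delta(z)$ on $\omega$. Since $\sin(kz_a)\ge2k\Delta(z)/\pi$, Taylor's formula on $\omega$ gives
\begin{align*}
\psi&:=\phi_0/\phi_0(z)=1+g\cdot(i-z)+\cO(D^2/\Delta^2),\qquad|g|\le C/\Delta,\\
\psi_a&:=\psi\,\frac{\cos(kz_a)-\cos(ki_a)}{k\sin(kz_a)}=(i_a-z_a)+\cO(D^2/\Delta).
\end{align*}
These functions belong to $\Phi$, and $\psi-\sum_ag_a\psi_a=1+\cO(D^2/\Delta^2)$. By \eqref{eq:P} and \eqref{eq:aff}, the best affine fit $q_0+q'\cdot(i-z)$ of $x$ on $\omega$ has $|q_0||\omega|^{1/2}\le\|x\|_\omega$ and $|q'||\omega|^{1/2}\le C\|\nabla x\|_\omega$. Replace $1$ and $i_a-z_a$ in this fit by their approximations from $\Phi$. In both cases we obtain
\[
D^{-2}\dist_\omega(x,\Phi)^2\le2D^{-2}\beta_\omega(x)^2
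+C\sum_{i\in\omega\cap\Omega}\min\Big(\frac D\Delta,\frac\Delta D\Big)^2\Big(\frac{x^2}{\Delta^2}+|\nabla x|^2\Big).
\]
At every point, $\sum_l\min(D_l/\Delta,\Delta/D_l)^2\le C$. Hence (b) follows from Lemma~\ref{lem:square} and Hardy's inequality.

If $\Phi$ is only known to contain $\phi_0$, use $\bar x_\omega\psi$ in the second case. Both cases then give $D^{-1}\dist_\omega(x,\Phi)\le C(\|\nabla x\|_\omega+\|x/\Delta\|_{\omega\cap\Omega})$, which implies (a). Since $\|\nabla x\|^2\le x^TAx$, we have proved the following.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:E}, and let the compressions be admissible with tolerances $\epsilon_lD_l^{-2}$. The ordering and $b\ge2$ are arbitrary.
\begin{enumerate}
\item[(a)] Let $\Phi$ contain the constant vector or, on the full grid, the lowest eigenvector of $L$. Then $\delta\le C\sum_l\epsilon_l$.
\item[(b)] Let $\Phi$ contain the affine functions or, on the full grid, the $d+1$ lowest eigenvectors of $L$. Then $\delta\le C\max_l\epsilon_l$.
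\end{enumerate}
If the bound on $\delta$ is less than one, there is no breakdown and $\kappa(\AH^{-1}A)\le(1+\delta)/(1-\delta)$.
\end{theorem}

\begin{example}
For the 2D Poisson equation on the full grid, three eigenvectors and a small constant $\epsilon_l=\epsilon$ give $\kappa(\AH^{-1}A)\le1+C\epsilon$ for all $n$. The tolerance at the leaves does not depend on $n$. With the same three vectors, \eqref{eq:old} asks for $\|A-\AH\|=\cO(1/n)$.
\end{example}

\subsection{Fewer vectors do not suffice}

Let $\Omega$ be the full grid and let $\Phi$ be any space of dimension at most $d$. For a standard Gaussian vector $g=(g_0,g')\in\mathbb R^{d+1}$, put
\[
q(i)=Mg_0+g'\cdot i,\qquad x=\min(1,4\Delta/M)\,q .
\]
Then $\mathbb E\,x^TAx\le CM^d$, and $x=q$ on the central cube $\{\Delta\ge M/4\}$.

Let $t$ be a cluster of level $l\ge1$ in the central cube, with center $z$. Since $|g_0|\le|q(z)|/M+C|g'|$, \eqref{eq:aff} gives $\|q\|_t\ge C^{-1}D_l^{1+d/2}|g|$. As $\dim\Phi\le d$, some unit $g$ makes $q$ orthogonal to $\Phi$ on $t$. The linear map from $g$ to the residual of $q$ against $\Phi$ on $t$ thus has norm at least $C^{-1}D_l^{1+d/2}$. If $u_t$ is its leading right singular vector, then
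\[
\dist_t(x,\Phi)\ge C^{-1}D_l^{1+d/2}\,|u_t\cdot g|\qquad\text{for all }g .
\]
Each $|u_t\cdot g|$ exceeds $1/4$ with probability above $3/4$, so $\mathbb E\,|u_s\cdot g||u_t\cdot g|\ge1/32$ for any $s$ and $t$. If $D_l\le M/20$, at least $(M/5D_l)^d$ clusters $s$ have $\omega_s$ in the central cube. Choosing one $t\subset w$ for each of them, we find
\[
\mathbb E\sum_s2\tau_s\dist_s(x,\Phi)\dist_w(x,\Phi)\ge C^{-1}\Big(\sum_{l:\,D_l\le M/20}\epsilon_l\Big)\,\mathbb E\,x^TAx .
\]
Fix $x\ne0$ for which this holds without the expectations. Let $e_s$ and $e_w$ be its normalized residuals against $\Phi$ on $s$ and on $w$, taken to be zero if the residual vanishes. The choice $U=I$ and $E_{sw}=\tau_se_se_w^T$ is admissible, and it gives $x^T\cE_sx=2\tau_s\dist_s(x,\Phi)\dist_w(x,\Phi)$. This proves a converse to Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:E} on the full grid, and let $\dim\Phi\le d$. There are admissible compressions with tolerances $\epsilon_lD_l^{-2}$ and a vector $x\ne0$ such that
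\[
x^T\AH x\le\Big(1-C^{-1}\sum_{l:\,D_l\le M/20}\epsilon_l\Big)x^TAx .
\]
In particular, for any fixed $\epsilon_l=\epsilon>0$, positive definiteness can fail once there are enough levels.
\end{theorem}

The theorem limits what the tolerances and the preserved vectors alone can guarantee. It does not assert that the truncated SVD attains this worst case.

\section{Computational complexity of GC}\label{sec:rank}

In this section we assume \eqref{eq:E} and run GC with the multicolor ordering and with $\tau_s=\epsilon D_l^{-3}$. The space $\Phi$ contains the constant vector. By Theorem~\ref{thm:main}(a), $\delta\le C\epsilon$. We choose $\epsilon_0\le1/2$ so that $\delta\le1/2$ for $\epsilon\le\epsilon_0$. Then
\begin{equation}\label{eq:equiv}
\tfrac12L\preceq\tilde A\preceq2\Lambda L ,
\end{equation}
and the same holds if only some of the errors $\cE_s$ are subtracted from $A$.

Let $\rk_\vartheta X$ be the number of singular values of $X$ above $\vartheta$. It is at most $k$ if $\|Xv\|\le\vartheta\|v\|$ on a subspace of codimension $k$. We also have
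\[
\rk_{\vartheta+\vartheta'}(X+Y)\le\rk_\vartheta X+\rk_{\vartheta'}Y,
\qquad
\rk_{\vartheta\|Y\|\|Z\|}(YXZ)\le\rk_\vartheta X .
\]

The difficulty is that the rows of $Q$ come from earlier SVDs and have no known regularity. We will cut the interaction of $s$ with $w$ along a shell of $\cO(b^{d-1})$ children. On most of them the relevant vectors solve $\tilde Ax=0$, so they lie near a space of small dimension whatever $Q$ is. Only $\cO(b^{d-2})$ children have to be counted at their full size $r_{l-1}$.

Fix a level $l\ge2$. Let $S^0$, $Q$ and $\tilde A$ denote the matrices at the start of this level. A \emph{child} is a cluster of level $l-1$.

\subsubsection*{Local solutions}
The next lemma adapts the Caccioppoli--Poincar\'e argument of \cite{BH}. The operator $\tilde A$ is nonlocal on the scale of a child, and we handle this with an exponential weight of Agmon type.

\begin{lemma}\label{lem:interior}
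Let $\nu\ge1$ be an integer, and put $m=20\nu+25$ and $D=D_{l-1}$. Let $c$ be a child and $B$ the union of the children within distance $m$ of $c$. There are at most $Cm^d\log^d(D/\epsilon)$ linear functionals with the following property. If they vanish on $x$ and $\tilde Ax=0$ on $B\cap\Omega$, then $\|x\|_c\le(\epsilon/D)^\nu\|x\|_B$.
\end{lemma}

\begin{proof}
Put
\[
\sigma=\frac{20D}{\log(D/\epsilon)},\qquad g(i)=e^{-\dist(i,c)/\sigma},\qquad g_0=(\epsilon/D)^{\nu+1},\qquad\chi=\max(g-g_0,0).
\]
The support of $\chi$ is within $20(\nu+1)D$ points of $c$. Hence every $\omega_s$ of level below $l$ that meets it lies in $B$. Tile $\mathbb Z^d$ by cubes of side $h=\max(1,\lfloor\sigma/\sigma_0\rfloor)$, where $\sigma_0=\sigma_0(d,\Lambda)\ge1$ is chosen below. The functionals are the means of $\chi x$ on the tiles that meet $B$. Their number is as stated because $h\ge\sigma/(2\sigma_0)$. If $\sigma<\sigma_0$, they force $\chi x=0$ and we are done. Assume $\sigma\ge\sigma_0$.

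Since $(\chi^2x)^T\tilde Ax=0$, we have
\[
(\chi x)^T\tilde A(\chi x)=-\tfrac12\,x^T[\chi,[\chi,\tilde A]]\,x .
\]
The entries of $[\chi,[\chi,A]]$ are $A_{ij}(\chi(i)-\chi(j))^2$, so $A$ contributes at most $C\sigma^{-2}\|gx\|_B^2$. For $s$ on level $k<l$, the matrix $\cE_s$ is supported in $\omega_s\times\omega_s$ and has norm at most $\epsilon D_k^{-3}$. The oscillation of $\chi$ on $\omega_s$ is at most $(5D_k/\sigma)e^{5D_k/\sigma}\min_{\omega_s}g$. Subtracting a constant from $\chi$ does not change the commutator, and so
\[
\big|x^T[\chi,[\chi,\cE_s]]x\big|\le C\sigma^{-2}\frac\epsilon{D_k}e^{10D_k/\sigma}\|gx\|^2_{\omega_s}.
\]
The left side is zero unless $\omega_s$ meets the support of $\chi$. By convexity, $e^{10D_k/\sigma}\le1+(D_k/D)(D/\epsilon)^{1/2}$. Since $D\ge2^{l-1}$,
\[
\sum_{k<l}\frac\epsilon{D_k}e^{10D_k/\sigma}\le\epsilon+(l-1)(\epsilon/D)^{1/2}\le C .
\]
With \eqref{eq:equiv}, this gives $\|\nabla(\chi x)\|\le C\sigma^{-1}\|gx\|_B$. Now apply \eqref{eq:P} on the tiles and take $\sigma_0$ large:
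\[
\|\chi x\|\le Ch\|\nabla(\chi x)\|\le\tfrac12\|gx\|_B\le\tfrac12\|\chi x\|+\tfrac12g_0\|x\|_B .
\]
Thus $\|\chi x\|\le g_0\|x\|_B$. The lemma follows because $\chi\ge1/2$ on $c$ and $2\epsilon/D\le1$.
\end{proof}

\subsubsection*{Exact elimination of nearby clusters}
From here on $D=D_l$. Fix a cluster $s$ of level $l$. Let $B_s$ be the union of the clusters within distance $4J$ of $s$, and let $N_0=(8J+1)^d$ be their number. Let $P$ be any set of these clusters that does not contain $s$.

The row space of $Q$ contains the indicator of $c\cap\Omega$ for every child $c$, because each $U$ contains $\Phi_s$ in its range. Hence $(Qx)_s=0$ implies that $x$ has mean zero on $s$, and \eqref{eq:P} then gives
\begin{equation}\label{eq:F}
\|x\|_{B_s}\le CD\|\nabla x\| .
\end{equation}
Let $S^0/P$ be the Schur complement after eliminating all unknowns of $P$. Let $T^0$ extend a vector given outside $P$ to the vector $y$ with $(S^0y)_P=0$. From \eqref{eq:min}, \eqref{eq:equiv} and \eqref{eq:F},
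\begin{equation}\label{eq:norms}
\|S^0\|\le C,\qquad\|(S^0_{PP})^{-1}\|\le CD^2,\qquad\|T^0\|\le CD^2 .
\end{equation}

\begin{lemma}\label{lem:shell}
For every $\alpha>0$ there is $K=K(d,\Lambda,\alpha)$ such that, for $b\ge K$,
\[
\rk_{\epsilon D^{-\alpha}}(S^0/P)_{s,\,w\setminus P}\le k_*:=K\big(b^{d-2}r_{l-1}+b^{d-1}\log^d(D/\epsilon)\big).
\]
\end{lemma}

\begin{proof}
Let $v$ be supported on $w\setminus P$ and put $y=T^0v$. The block in question maps $v$ to $(S^0y)_s$.

Let $e=\lfloor b/2\rfloor$, and measure the distance of a child from $s$ as its distance to the nearest child of $s$. Among the children in $P$, let $Z$ be those at distance less than $e$ and $\Gamma$ those at distance $e$ or $e+1$. Any other child within distance $e+1$ lies outside $P$ and $w$, so $y$ vanishes on it. Since $S^0$ couples only children at distance at most $2$, we get $y_Z=-(S^0_{ZZ})^{-1}S^0_{Z\Gamma}y_\Gamma$. By \eqref{eq:norms},
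\begin{equation}\label{eq:through}
\|(S^0y)_s\|\le CD^2\|y_\Gamma\| .
\end{equation}

Put $x=\tilde A^{-1}Q^TS^0y$. Then $Qx=y$, and $\tilde Ax=0$ at the points of $\Omega$ in $P$. Also $x^T\tilde Ax=y^TS^0y\le v^TS^0v\le C\|v\|^2$, so \eqref{eq:F} gives $\|x\|_{B_s}\le CD\|v\|$.

Take $\nu$ and $m$ as in Lemma~\ref{lem:interior}, and let $b\ge2m+2$. Call $c\in\Gamma$ \emph{inner} if all children within distance $m$ of $c$ have the same parent. In a coordinate that realizes its distance from $s$, every $c\in\Gamma$ is at least $m$ children away from both faces of its parent. A child that is not inner must therefore be close to a face in a second coordinate. There are at most $Cmb^{d-2}$ such children, while $\Gamma$ has at most $Cb^{d-1}$ in all.

Impose $y_c=0$ on the children of $\Gamma$ that are not inner. For each inner child, require the functionals of Lemma~\ref{lem:interior} to vanish on $x$. These are linear conditions on $v$, and there are at most $k_*$ of them if $K\ge Cm^d$. Under these conditions, \eqref{eq:through}, $b\le D$ and $D_{l-1}\ge D^{1/2}$ give
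\[
\|(S^0y)_s\|\le CD^2\,b^{d/2}\,(\epsilon/D_{l-1})^\nu\,D\|v\|\le C\epsilon D^{3+d/2-\nu/2}\|v\| .
\]
Since $D\ge4$, a large enough $\nu=\nu(d,\Lambda,\alpha)$ makes this at most $\epsilon D^{-\alpha}\|v\|$.
\end{proof}

\subsubsection*{The blocks compressed by GC}
Call $t$ an \emph{ancestor} of $s$ if a chain of clusters of level $l$ leads from $t$ to $s$, each processed before the next and within distance $4$ of it. Colors increase strictly along such a chain. The set $P$ of ancestors therefore lies in $B_s$.

An earlier step outside $P$ is at distance at least $5$ from every member of $P\cup\{s\}$ that follows it. Omitting all such steps changes neither the steps in $P$ nor the block $S_{sw}$ that is compressed at $s$. So we may assume that exactly the clusters of $P$ have been processed on this level.

Let $E$ be the sum of their errors, written in the unknowns of $S^0$, and put $S^1=S^0-E$. The bounds \eqref{eq:norms} hold for $S^1$ and its extension $T^1$, for the same reasons. Since $S^0T^0$ and $S^1T^1$ vanish in the rows of $P$,
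\begin{equation}\label{eq:pert}
S^1/P-S^0/P=(T^0)^T(S^1-S^0)T^1=-(T^0)^TET^1 .
\end{equation}
Let $r$ be the total number of unknowns that remain in $P$. Eliminating them from the current matrix $S$ gives $S^1/P$, and changes the other blocks by rank at most $r$. They also make up at most $r$ columns of $S_{sw}$. Hence, for every $\vartheta$,
\begin{equation}\label{eq:retained}
\rk_\vartheta S_{sw}\le2r+\rk_\vartheta(S^1/P)_{s,\,w\setminus P}.
\end{equation}

By \eqref{eq:norms}, there is $a=a(d,\Lambda)$ with $1+N_0\|T^0\|\|T^1\|\le D^a$. Put $\vartheta_j=\epsilon D^{-3-a(J-j)}$ for $0\le j\le J$, so that $\vartheta_J=\tau_s$. Apply Lemma~\ref{lem:shell} with threshold $\vartheta_0$, and define
\[
k_0=0,\qquad k_j=k_*+4N_0(k_{j-1}+p).
\]
We claim that $\rk_{\vartheta_j}S_{sw}\le k_j$ when $s$ has color $j\in\{1,\dots,J\}$. This implies that GC keeps at most $k_j+2p$ unknowns in $s$.

Assume the claim for the smaller colors. Then $r\le N_0(k_{j-1}+2p)$. Each discarded block is a projection of the block that was compressed, and it enters $E$ together with its transpose. Thus $\rk_{N_0\vartheta_{j-1}}E\le2N_0k_{j-1}$. Since $\vartheta_0+N_0\|T^0\|\|T^1\|\vartheta_{j-1}\le\vartheta_j$, the claim follows from \eqref{eq:pert}, \eqref{eq:retained} and Lemma~\ref{lem:shell}.

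Consequently there is $K_1=K_1(d,\Lambda)\ge2$, independent of $b$, such that
\[
r_l\le K_1\big(b^{d-2}r_{l-1}+b^{d-1}\log^d(D_l/\epsilon)+p\big)\qquad(l\ge2,\ b\ge K).
\]
Starting from $r_1\le b^d$, we get $r_l=\cO\big((K_1b^{d-2})^l\log^d(1/\epsilon)\big)$. Now take $b^\eta\ge K_1$. The memory is $\cO(\sum_l(M/D_l)^dr_{l-1}^2)$, and the setup cost is the same sum with $r_{l-1}^3$. Summing these geometric series completes the proof of the next theorem.

\begin{theorem}\label{thm:rank}
Assume \eqref{eq:E} and let $0<\eta<1/2$. There are $\epsilon_0(d,\Lambda)>0$ and $b_0(d,\Lambda,\eta)$ with the following property. Run GC with merging factor $b\ge b_0$, the multicolor ordering, tolerances $\epsilon D_l^{-3}$ with $0<\epsilon\le\epsilon_0$, and $p$ preserved vectors that include the constant. Then it does not break down, and
\[
\kappa(\AH^{-1}A)\le1+C\epsilon,\qquad r_l=\cO\big(D_l^{d-2+\eta}\log^d(1/\epsilon)\big).
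\]
On the full grid the costs are as follows. For general $\Omega$ they hold with $M^d$ in place of $n$.
\[
\begin{array}{c|cc}
&\text{setup}&\text{memory and one solve}\\\hline
d=2&\cO(n\log^6(1/\epsilon))&\cO(n\log^4(1/\epsilon))\\
d=3&\cO(n^{1+\eta}\log^9(1/\epsilon))&\cO(n\log^6(1/\epsilon))
\end{array}
\]
The implied constants depend only on $d$, $\Lambda$, $\eta$, $b$ and $p$.
\end{theorem}

\section{Improved hierarchical solver with level-independent rank}\label{sec:improved}

GC has to put $S_{sw}\Phi_w$ into $U$, and we have no control over the shape of these vectors. We can avoid them by correcting the diagonal block, in the spirit of modified incomplete Cholesky \cite{Gus}. The bases can then be fixed piecewise polynomials. Related multiresolution bases are used in \cite{Owh,SSO}. In this section we assume \eqref{eq:E} on the full grid, take $b=2$ and the multicolor ordering, and let $\Phi$ be the affine functions.

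\subsubsection*{Compensated compression}
Fix a power of two $\rho$, and skip the levels with $D_l\le\rho$. On the other levels, divide each cluster into $\rho^d$ \emph{cells} of side $H_l=D_l/\rho$. Choose $U$ cell by cell, so that the rows of $U^TQ_s$ are an orthonormal basis of the functions that are affine on each cell of $s$. This is possible because these spaces are nested. Put
\[
\Pi=I-UU^T,\qquad G=\Pi S_{sw}\Phi_w\Phi_s^+,
\]
where $\Phi_s^+$ is the pseudoinverse. Replace
\begin{equation}\label{eq:comp}
S_{sw}\leftarrow UU^TS_{sw},\qquad S_{ss}\leftarrow S_{ss}+G+G^T ,
\end{equation}
and update $S_{ws}$ by symmetry. The elimination, the sparsity pattern and Lemma~\ref{lem:error} are unchanged.

Let $\pi_sv$ be the least squares affine fit of $v$ on $s$. Its coefficient vector is $\Phi_s^+Q_sv$. The error of the step is therefore
\begin{equation}\label{eq:form}
u^T\cE_sv=F_s(u,v)+F_s(v,u),\qquad F_s(u,v)=(\Pi Q_su)^TS_{sw}Q_w(v-\pi_sv).
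\end{equation}
In particular $\cE_s\Phi=0$, so the affine functions are still preserved.

It remains to show that $S_{sw}$ is small. For exact Schur complements such decay is known \cite{MP,Owh}. We need it for the computed matrices, with constants that do not deteriorate from level to level. Group the unknowns by the cells of level $l$, and write $|c-c'|$ for the distance between two cells. We will prove by induction that, at the start of color $j$ on level $l$,
\begin{equation}\label{eq:decay}
\|S_{cc'}\|\le C_0H_l^{-2}\exp\big(-t_{l,j}H_l|c-c'|\big),\qquad t_{l,j}=\frac\gamma{H_l}\Big(1-\frac{j-1}{2J}\Big).
\end{equation}
The constants $C_0$ and $\gamma\le1$ are fixed below. Each color gives up a little of the decay rate per cell, and doubling the cells restores it. If the stage $(k,j')$ precedes $(l,j)$, then
\begin{equation}\label{eq:gap}
(t_{k,j'}-t_{l,j})H_k\ge\gamma/(2J).
\end{equation}

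\subsubsection*{Errors of the earlier steps}
Assume \eqref{eq:decay} for all stages before $(l,j)$. Let $\theta$ be parallel to a coordinate axis with $|\theta|\le t_{l,j}$, and let $W=e^{\theta\cdot i}$. Consider a cluster $s$ of an earlier stage, on level $k$. Its block $S_{sw}$ does not change between the start of its color and its own step.

For cells $c\subset s$ and $c'\subset w$ we have $\rho<|c-c'|<3\rho$. Let $B=B(c,c')$ be the cube formed by the cells within distance $|c-c'|$ of $c$. It contains $s$ and $c'$, and its side $D_B$ lies between $2D_k$ and $6D_k$. By \eqref{eq:aff}, the norms of an affine function on $B$ and on $s$ are comparable. Hence
\[
\|(\Pi Q_su)_c\|\le\beta_c(u),\qquad\|v-\pi_sv\|_{c'}\le C\beta_B(v).
\]
Moreover $\max_cW\,\max_BW^{-1}\le\exp(|\theta|H_k(|c-c'|+1))$. Together with \eqref{eq:decay} and \eqref{eq:gap}, these bounds give
\[
|F_s(Wx,W^{-1}z)|\le CC_0\,\rho\,e^{-\gamma\rho/(2J)}\sum_{c,c'}\frac{\beta_c(Wx)}{H_k\max_cW}\cdot\frac{\beta_B(W^{-1}z)}{D_B\max_BW^{-1}} .
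\]
The other term of \eqref{eq:form} is bounded in the same way, with $\theta$ replaced by $-\theta$.

On each level, a point lies in at most $C\rho^{2d}$ of the cubes $c$ and $B$, counted with multiplicity. Sum over all earlier steps, and use the Cauchy--Schwarz inequality and Lemma~\ref{lem:square}. The result is
\begin{equation}\label{eq:zeta}
\sum_s\big|x^TW\cE_sW^{-1}z\big|\le\zeta\,\|x\|_\theta\|z\|_\theta,\qquad\zeta=CC_0\,\rho^{2d+1}e^{-\gamma\rho/(2J)} .
\end{equation}
Preserving the affine functions is what makes $\zeta$ independent of the number of levels. For $\theta=0$, \eqref{eq:zeta} shows that every partial sum of these errors lies between $-\zeta A$ and $\zeta A$. So Lemma~\ref{lem:error} applies if $\zeta<1$.

\subsubsection*{Decay of the current matrix}
We use the conjugation method of Combes and Thomas \cite{CT}. Write $H=H_l$ and $\|x\|_X^2=\|\nabla x\|^2+H^{-2}\|x\|^2$. Regard
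\[
\cK=\begin{pmatrix}A&Q^T\\Q&0\end{pmatrix}
\]
as a bilinear form on pairs $(x,\lambda)$ with norm $(\|x\|_X^2+H^2\|\lambda\|^2)^{1/2}$. Brezzi's theorem \cite{Bre} bounds $\cK^{-1}$, as a map from the dual space, in terms of the norms of the two blocks, the coercivity constant of $A$ on $\ker Q$, and the inf-sup constant of $Q$. We check these in turn.

The blocks have norms at most $\Lambda$ and $1$. If $Qx=0$, then $x$ has mean zero on every cell, and \eqref{eq:P} gives $\|x\|_X^2\le Cx^TAx$. For the inf-sup condition, note that $q=Q^T\lambda$ is affine on each cube of a partition of $\Omega$ into cubes of side $h\in\{H,H/2\}$. In local coordinates $1\le i_a\le h$ on each cube, put $x=q\prod_a\sin(\pi i_a/(h+1))$. The product of sines is bounded below on the middle half of the cube, and its extension by zero has differences $\cO(1/h)$. By \eqref{eq:aff},
\[
\lambda^TQx=q^Tx\ge C^{-1}\|\lambda\|^2,\qquad\|x\|_X\le CH^{-1}\|\lambda\| .
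\]
Thus $\|\cK^{-1}\|\le C_1$ with $C_1=C_1(d,\Lambda)$.

Now let $\theta$ be parallel to the $a$-th axis with $|\theta|=t_{l,j}\le\gamma/H$. Let $\bar W$ multiply each unknown by the value of $W$ at the center of its cell, and put
\[
\cK_\theta=\begin{pmatrix}W\tilde AW^{-1}&WQ^T\bar W^{-1}\\\bar WQW^{-1}&0\end{pmatrix}.
\]
We claim that $\|\cK_\theta-\cK\|\le C\gamma+\zeta$ as forms. The off-diagonal blocks change by $\cO(\gamma)$, because $W$ varies by a factor of at most $e^\gamma$ on a cell. The errors contribute at most $\zeta$, by \eqref{eq:zeta}.

To treat $WAW^{-1}-A$, let $X_a$ be multiplication by $i_a$. Since $A$ has a bounded stencil and bounded entries, for complex $|t|\le1$ we have
\[
e^{tX_a}Ae^{-tX_a}=A+t[X_a,A]+\cO(|t|^2)
\]
in the Euclidean operator norm. For $t=\mathrm i/H$, multiplication by $e^{\pm tX_a}$ is bounded in $\|\cdot\|_X$. The left side, $A$ and the remainder are then forms of norm at most $C$, and hence so is $H^{-1}[X_a,A]$. Taking $t=\pm t_{l,j}$ shows that $WAW^{-1}-A$ has norm at most $C\gamma$. This proves the claim.

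Fix $\gamma$ with $C\gamma\le1/(4C_1)$, and put $C_0=2C_1$. Given $\epsilon\le1/2$, choose $\rho=\cO(\log(1/\epsilon))$ so that $\zeta\le\min(\epsilon,1/(4C_1))$. A Neumann series gives $\|\cK_\theta^{-1}\|\le C_0$. By \eqref{eq:min}, the lower right block of $\cK_\theta^{-1}$ is $-\bar WS\bar W^{-1}$. In the Euclidean norm this means
\[
\|\bar WS\bar W^{-1}\|\le C_0H^{-2}.
\]
For given $c$ and $c'$, choose the axis and the sign of $\theta$ that realize $|c-c'|$. This yields \eqref{eq:decay} and closes the induction. At the first stage there are no earlier errors, so the same argument starts it. Once \eqref{eq:decay} is known for all stages, \eqref{eq:zeta} with $\theta=0$ holds for the sum of all errors.

\subsubsection*{Computational complexity}
A cluster has at most $(d+1)(2\rho)^d$ unknowns before its step, and so does the root. If $M\ge\rho$, there are $\cO(n/\rho^d)$ steps in all. If $M<\rho$, the matrix has order $n<\rho^d$ and is factored directly. In both cases the memory is $\cO(n\rho^d)$ and the setup cost is $\cO(n\rho^{2d})$. We have proved the following.

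\begin{theorem}\label{thm:comp}
Assume \eqref{eq:E} on the full grid with $b=2$, and let $0<\epsilon\le1/2$. For a suitable $\rho=\cO(\log(1/\epsilon))$, the solver with the compression \eqref{eq:comp} and the multicolor ordering does not break down, preserves the affine functions, and satisfies
\[
(1-\epsilon)A\preceq\AH\preceq(1+\epsilon)A .
\]
Its rank is at most $(d+1)\rho^d$ on every level. The setup takes $\cO(n\log^{2d}(1/\epsilon))$ operations, and the memory and the cost of a solve are $\cO(n\log^d(1/\epsilon))$. The implied constants depend only on $d$ and $\Lambda$.
\end{theorem}

\section{Conclusion}

A preserved vector can be fitted separately on every cluster. For uniformly elliptic grid problems with tolerances scaled to the clusters, this reduces the $\Theta(n)$ eigenvectors needed in \eqref{eq:old} to one vector if the $\epsilon_l$ have a small sum, and to $d+1$ vectors if they are a small constant. The number $d+1$ is optimal for worst-case compression errors. We also bounded the ranks of GC for a large merging factor, and gave a compensated variant with linear cost on full grids of any fixed dimension.

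For the unmodified compression, we have not proved linear setup cost in 3D, nor a rank bound for pairwise merging or for a constant $\epsilon_l$. Our rank bounds also depend on the contrast $\Lambda$.

\end{document}
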